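# From Logistic Regression to a Second-Order Perceptron: The Optimal Gradient Complexity of Linear and Semidefinite Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many evaluations of a loss and its gradient are needed to separate a dataset with radius $R$ and margin $\mu$. Perceptron-type methods need $R^2/\mu^2$ evaluations and accelerated methods need $\widetilde O(R/\mu)$, while the known lower bound is $\Omega((R/\mu)^{2/3})$. We close this gap up to logarithmic factors.

First, we give a deterministic method that sees only values and gradients of the logistic loss and finds a linear separator after $\widetilde O((R/\mu)^{2/3})$ evaluations. Second, we prove the same bound for wide quadratic networks, where the classifier is a positive semidefinite matrix. Third, with the log-sum-exp loss, the method solves the semidefinite program $\max\{\min_i\operatorname{tr}(A_iX):X\succeq0,\ \operatorname{tr}X=1\}$, where $\|A_i\|\le1$, to accuracy $\varepsilon$ with $\widetilde O(\varepsilon^{-2/3})$ gradients. To our knowledge, this is the first improvement on the $\widetilde O(1/\varepsilon)$ oracle bound of smoothing and mirror-prox for this program.

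## 1 Introduction

Our subject is binary classification of $n$ samples. We multiply each sample by its label, so the dataset is a list of points $a_1,\dots,a_n$ in a Euclidean space $E$. Given a convex set $\mathcal X\subset E$ of classifiers, the task is to

$$\text{find }\theta\in\mathcal X\text{ with }\langle a_i,\theta\rangle>0\text{ for every }i\in[n].\tag{1}$$

We treat two models together. Each has a constant $\kappa$ that appears in the bounds.

- **Linear model.** Here $E=\mathbb R^d$, $\mathcal X$ is the unit ball, $\|a\|$ is the Euclidean norm, and $\kappa:=1$.
- **Quadratic model.** Here $E$ consists of the symmetric $d\times d$ matrices with $\langle a,\theta\rangle=\operatorname{tr}(a\theta)$, and $\mathcal X=\{\theta\succeq0:\operatorname{tr}\theta=1\}$. The norm $\|a\|$ is the spectral norm, and $\kappa:=(3+\log d)^2$.

The second model describes a network that adds up at least $d$ units, each a quadratic form in its own weights, because $\sum_kw_k^\top a\,w_k=\langle a,\sum_kw_kw_k^\top\rangle$. Examples are two-layer networks with square activations and two-layer linear convolutional networks with many channels. Diagonal $a_i$ give classification over the simplex, as in boosting and zero-sum games.

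Put $R:=\max_i\|a_i\|$ and $\mu:=\max_{\theta\in\mathcal X}\min_i\langle a_i,\theta\rangle$.

**Assumption 1.1.** The margin $\mu$ is positive.

The usual route to (1) is to minimize the logistic loss

$$f(\theta):=\frac1n\sum_{i=1}^n\log\bigl(1+e^{-\langle a_i,\theta\rangle}\bigr).\tag{2}$$

If $f(\theta)<(\log2)/n$, then every $\langle a_i,\theta\rangle$ is positive.

### 1.1 Gradient Methods

A *gradient method* chooses points $\theta\in E$ and receives $f(\theta)$ and $\nabla f(\theta)$. It has no other access to the data. Gradient descent, momentum methods and quasi-Newton methods all have this form. We measure cost by the number of evaluations.

> **How many gradients does the best such method need to solve (1)?**

### 1.2 Previous Work

**Large step sizes and the perceptron.** Tyurin (2025) showed that, in the linear model, gradient descent on (2) becomes a batch perceptron as its step size tends to infinity. He bounded its iteration count by $nR^2/\mu^2$, and used a normalized step to recover the bound $R^2/\mu^2$ of Novikoff (1962). He argued that methods should be compared by the time they need to solve (1), and raised the question of nonlinear models. Tyurin (2026) then proved a speedup for a quadratic model on a dataset with two samples. The large-step dynamics are also studied by Wu et al. (2024), Crawshaw and Liu (2026), and Wen et al. (2026).

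**Acceleration and lower bounds.** Momentum on an exponential loss gives $\widetilde O(R/\mu)$ (Nesterov 2005; Soheili and Peña 2012; Ji et al. 2021). Zhang et al. (2025) proved the lower bounds $\Omega(\min\{n,(R/\mu)^{2/3}\})$ and $\Omega(\min\{\log n,R^2/\mu^2\})$ for methods that stay in the span of their gradients. They left the optimal dependence on $n$ and $\mu$ open.

**Methods that see individual samples.** A stronger oracle returns $(\langle a_i,\theta\rangle)_{i\in[n]}$ and $\sum_ip_ia_i$ for any chosen $\theta$ and $p\in\mathbb R^n$. For games over the ball and the simplex, Kornowski and Shamir (2025) proved deterministic lower bounds with exponent $2/3$. Wu and Fang (2026) proved randomized ones. Karmarkar, O'Carroll and Sidford (2026) attained this exponent, and their work is the closest to ours. Their algorithm builds an explicit model of the data matrix from such products, which a loss gradient does not supply.

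**Semidefinite problems.** In the quadratic model, matrix multiplicative weights give exponent $2$ (Warmuth 2007; Arora and Kale 2007). Mirror-prox and smoothing give exponent $1$ (Nemirovski 2004; Nesterov 2007). We know of no better bound that is polylogarithmic in $n$ and $d$, under either oracle.

## 2 Contributions

We show that **1)** logistic gradients suffice for the exponent $2/3$, **2)** the same exponent holds for quadratic models, and **3)** it extends to margin maximization and semidefinite games.

| Bound | Oracle | Linear model | Quadratic model |
|---|---|---|---|
| Previous | loss gradients | $\widetilde O(R/\mu)$ | $\widetilde O(R/\mu)$ |
| Previous | products with the data | $\widetilde O((R/\mu)^{2/3})$ | $\widetilde O(R/\mu)$ |
| This paper | loss gradients | $\widetilde O((R/\mu)^{2/3})$ | $\widetilde O((R/\mu)^{2/3})$ |

**1)** Theorem 5.1 solves (1) with $\widetilde O((R/\mu)^{2/3})$ evaluations of (2). For $n\ge(R/\mu)^{2/3}$, this answers the question of Zhang et al. (2025) up to factors polylogarithmic in $n$ and $R/\mu$.

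**2)** The same theorem covers the quadratic model. The main tool is a second-order mistake bound for learning a positive semidefinite matrix (Theorem 3.1).

**3)** Theorem 5.2 maximizes the margin to accuracy $\varepsilon$ with $\widetilde O((R/\varepsilon)^{2/3})$ gradients, whether or not the data are separable.

The method moves toward a point proposed by a perceptron. If the loss does not drop, the gradient is passed to the perceptron as a mistake. Occasional midpoint steps force these gradients to be nearly low-rank, and the perceptron makes few mistakes on such a sequence.

Several ingredients come from earlier work.

- Coupling a cutting-plane center with an averaged iterate is the accelerated level scheme of Lan (2015). Martínez-Rubio et al. (2026) and Loginov et al. (2026) use geometric centers in such schemes to beat classical acceleration when smoothness is measured in a known norm.
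- Controlling the total drift of the sample weights is the idea behind the multi-point method of Karmarkar et al. (2026). Our estimate of the drift is the Rademacher–Menshov dyadic argument.
- Log-determinant mistake bounds go back to Cesa-Bianchi et al. (2005). Our perceptron combines the Gaussian margin machine of Crammer et al. (2009) with the inscribed-ellipsoid method of Tarasov et al. (1988) and Khachiyan (1990).

All results concern oracle complexity in exact arithmetic. We have not optimized the constants, and we report no experiments.

## 3 A Second-Order Perceptron Makes Few Mistakes

Consider the following game. In round $t$, the learner proposes $z_t\in\mathcal X$ and receives a nonzero vector $g_t\in E$, which we call a *mistake*. Let

$$K_m:=\{x\in E:\langle g_t,x-z_t\rangle\le0\text{ for all }t\le m\},\qquad K_0:=E.$$

For positive definite operators $C,S$ on $E$, define

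$$\operatorname{Div}(C,S):=\operatorname{tr}(S^{-1}C)-\log\det(S^{-1}C)-\dim E\ \ge\ 0.$$

Let $\mathbb B$ be the Euclidean unit ball of $E$, and set

$$\beta_K(z,S):=\inf\{\operatorname{Div}(C,S):C\succ0,\ z+C^{1/2}\mathbb B\subset K\}.$$

This measures how much the ellipsoid of shape $S$ at $z$ must shrink to fit into $K$. It is finite exactly when $z\in\operatorname{int}K$.

Fix $N\ge1$. In the linear model, the potential is

$$\Psi_K(z):=N\|z\|^2+\beta_K(z,I/N).\tag{3}$$

In the quadratic model, let $\psi(z):=\operatorname{tr}(z\log z)$ and $\rho:=4+\log d$. For $W\succ0$, let $S_W$ be the operator $h\mapsto(Wh+hW)/2$ on $E$, so that $\langle h,S_Wh\rangle=\operatorname{tr}(hWh)$. The potential is

$$\Psi_K(z):=2\rho N\psi(z)+\sup_{W\succeq I/d}\Bigl\{\beta_K(z,S_W/N)+2N\bigl(\langle z,\log W\rangle-\operatorname{tr}W\bigr)\Bigr\}.\tag{4}$$

In both models, the learner follows this rule whenever the infimum is finite:

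$$\text{choose }z_{m+1}\in\mathcal X\text{ with }\Psi_{K_m}(z_{m+1})\le\inf_{\mathcal X}\Psi_{K_m}+\tfrac1{30}.\tag{Gaussian Perceptron}$$

We measure the mistakes through linear maps that we call *views*. The only view of the linear model is the identity. The views of the quadratic model are the maps $a\mapsto aW^{1/2}$ with $W\in\mathcal X$, where the image carries the Frobenius norm. Every view $L$ satisfies $\|La\|_2\le\|a\|$. Define

$$\Gamma_N(h_1,\dots,h_m):=\sup_{\text{views }L}\log\det\Bigl(I_m+\tfrac1N\bigl[\langle Lh_s,Lh_t\rangle\bigr]_{s,t\le m}\Bigr).$$

**Theorem 3.1** (Proof in Appendix B). *Suppose the Gaussian Perceptron has played $m$ rounds. Suppose also that there are $u\in\mathcal X$ and positive multiples $h_t$ of $g_t$ with*

$$\langle h_t,z_t-u\rangle\ge1\quad\text{for all }t\le m.$$

*Then $z_{m+1}$ exists. If moreover $\Gamma_N(h_1,\dots,h_m)\le N$, then $m\le10\kappa N$.*

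The learner does not need to know the multiples $h_t$.

*Remark.* In the linear model, minimizing (3) is a convex program in $(z,C^{1/2})$, and it can be restricted to the span of $g_1,\dots,g_m$. Its size is then independent of $n$ and $d$. For (4) we claim no running-time bound.

## 4 Midpoint Steps Make the Gradients Nearly Low-Rank

In this section we rescale the data so that $R=1$. We need one property of the loss.

**Assumption 4.1.** The function $F$ is differentiable. There are $D\ge1$ and $\varphi:\mathcal X\to\mathbb R^n_{>0}$ such that, for all $x,x'\in\mathcal X$,

$$\nabla F(x)=-D\sum_{i=1}^n\varphi_i(x)^2a_i,\tag{5}$$

$$F(x')-F(x)-\langle\nabla F(x),x'-x\rangle\ge\|\varphi(x')-\varphi(x)\|_2^2.\tag{6}$$

Write $\operatorname{lse}(\theta):=\log\sum_ie^{-\langle a_i,\theta\rangle}$.

**Lemma 4.2.** *Let $D\ge1$. Assumption 4.1 holds for $F(x)=f(Dx)$, with $\|\varphi(x)\|_2^2\le F(x)$. It also holds for $F(x)=\operatorname{lse}(Dx)$, with $\|\varphi(x)\|_2^2=1$.*

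*Proof.* For probability vectors $p,q$, the inequality $\log s\le s-1$ gives

$$\operatorname{KL}(p\|q)=-2\sum_ip_i\log\sqrt{q_i/p_i}\ge\sum_i(\sqrt{p_i}-\sqrt{q_i})^2.$$

For $\operatorname{lse}$, let $p(x)$ be the probability vector with $p_i(x)\propto e^{-D\langle a_i,x\rangle}$, and take $\varphi_i=\sqrt{p_i}$. Then (5) holds, and the left side of (6) equals $\operatorname{KL}(p(x)\|p(x'))$.

For $f$, let $\ell(s)=\log(1+e^{-s})$ and $w(s)=-\ell'(s)=1/(1+e^s)$. Take $\varphi_i(x)^2=w(D\langle a_i,x\rangle)/n$, which gives (5). The quantity $\ell(s')-\ell(s)-\ell'(s)(s'-s)$ is the divergence $\operatorname{KL}(\operatorname{Ber}(w(s))\|\operatorname{Ber}(w(s')))$ between Bernoulli laws, which gives (6). Finally, $w\le-\log(1-w)=\ell$. ∎

We now define one *phase* of the method. It receives $\theta_0\in\mathcal X$ and $\eta>0$, and tries to lower $F$ by $\eta$. Let $J\ge0$ be the smallest integer such that $T:=2^J$ satisfies

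$$T^3\ge\kappa D^2(J+1)^2.\tag{7}$$

Set $\delta:=\eta/T$, $N:=500T$ and $M:=\lfloor10\kappa N\rfloor+1$. The phase starts one Gaussian Perceptron with parameter $N$, shared by all recursive calls, and runs $\mathrm{Descend}(J,\theta_0)$.

> **Descend$(0,\theta)$.** Repeat:
> 1. Let $z$ be the perceptron's current point. Evaluate $F$ and $\nabla F$ at $x=\theta+\frac{z-\theta}{T+1}$.
> 2. If $F(x)\le F(\theta)-\delta$, return $x$. Otherwise, give the mistake $\nabla F(x)$ to the perceptron.
>
> **Descend$(j,\theta)$ for $j\ge1$.**
> 1. Compute $\theta'=\mathrm{Descend}(j-1,\theta)$ and evaluate $F$ at $c=(\theta+\theta')/2$.
> 2. If $F(c)\le F(\theta)-2^j\delta$, return $c$. Otherwise, return $\mathrm{Descend}(j-1,\theta')$.

The phase *succeeds* as soon as it evaluates a point with value at most $F(\theta_0)-\eta$, and it outputs that point. It *fails* if one of the following happens first: $M$ mistakes occur, a gradient to be passed on is zero, or the perceptron has no point to propose.

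**Theorem 4.3.** *Let Assumption 4.1 hold and $\|\varphi(\theta_0)\|_2^2\le4\eta$. A phase evaluates only points of $\mathcal X$ and uses*

$$O\Bigl(\kappa^{4/3}\bigl(D\log(2\kappa D)\bigr)^{2/3}\Bigr)$$

*evaluations. If some $u\in\mathcal X$ has $F(u)\le F(\theta_0)-3\eta$, the phase succeeds.*

*Proof.* Every evaluated point is a convex combination of points of $\mathcal X$. There are at most $2^{J-j}$ calls at level $j$. So, apart from $F(\theta_0)$, there are at most $T$ accepted trial points, $T$ midpoints and $M$ rejected trial points. This is $O(\kappa T)$ evaluations, and the minimality of $J$ gives the stated cost.

By induction, $\mathrm{Descend}(j,\theta)$ can return only a point with value at most $F(\theta)-2^j\delta$. Hence a phase that does not fail succeeds. Assume that $u$ exists. We rule out failure in four steps.

**Step 1: the mistakes have a margin.** Consider mistake $t$. Let $\theta_t$ be the argument of the current level-0 call, $x_t$ the trial point, and $g_t=\nabla F(x_t)$. Define

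$$b_t:=\langle g_t,x_t-\theta_t\rangle+2\delta,\qquad r_t:=\varphi(x_t)-\varphi(\theta_t).$$

The trial point was rejected, so $F(\theta_t)-F(x_t)<\delta$. By (6),

$$\|r_t\|_2^2\le F(\theta_t)-F(x_t)+\langle g_t,x_t-\theta_t\rangle<b_t-\delta.$$

In particular,

$$b_t>\delta\qquad\text{and}\qquad\|r_t\|_2^2\le b_t.\tag{8}$$

The phase has not succeeded, so $F(x_t)-F(u)>2\eta=2T\delta$. Also $z_t-x_t=T(x_t-\theta_t)$. Convexity now gives

$$\langle g_t,z_t-u\rangle\ge T\langle g_t,x_t-\theta_t\rangle+F(x_t)-F(u)\ge Tb_t.$$

Thus $g_t\ne0$, and $h_t:=g_t/(Tb_t)$ satisfies $\langle h_t,z_t-u\rangle\ge1$. By Theorem 3.1, the perceptron always has a next point.

The phase can therefore fail only by making $M$ mistakes. Suppose it does. We show that $\Gamma_N(h_1,\dots,h_M)\le N$, which contradicts Theorem 3.1.

**Step 2: the sample weights drift little.** Call $(\theta,\theta')$ a *link of level $j$* if $\mathrm{Descend}(j,\theta)$ rejects its midpoint $c$ and calls $\mathrm{Descend}(j-1,\theta')$. Apply (6) from $c$ to both endpoints and add. The linear terms cancel, so

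$$\|\varphi(\theta)-\varphi(\theta')\|_2^2\le2\bigl(F(\theta)+F(\theta')-2F(c)\bigr)\le4\cdot2^j\delta.\tag{9}$$

The last inequality uses $F(\theta')\le F(\theta)$ and $F(c)>F(\theta)-2^j\delta$.

Suppose a call with argument $\theta$ takes place inside a level-$j$ call with argument $\vartheta$. Then $\vartheta$ is joined to $\theta$ by a chain with at most one link of each level $1,\dots,j$. Summing a geometric series gives

$$\|\varphi(\theta)-\varphi(\vartheta)\|_2\le7\sqrt{2^j\delta}.\tag{10}$$

Let $\Phi_i$ be the maximum of $\varphi_i(\theta)$ over the arguments $\theta$ of all calls in the phase. Define $v_j\in\mathbb R^n_{\ge0}$ by

$$v_{j,i}^2:=\sum_{\text{links }(\theta,\theta')\text{ of level }j}\bigl(\varphi_i(\theta)-\varphi_i(\theta')\bigr)^2.$$

The chains from $\theta_0$ show that $\Phi\le\varphi(\theta_0)+\sum_{j=1}^Jv_j$ in every coordinate. There are at most $2^{J-j}$ links of level $j$, so (9) gives $\|v_j\|_2^2\le4\eta$. Therefore

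$$\|\Phi\|_2\le2(J+1)\sqrt\eta.\tag{11}$$

**Step 3: the mistakes are nearly low-rank.** Set

$$e_t:=-\frac D{Tb_t}\sum_ir_{t,i}^2\,a_i.$$

By (8), $\|e_t\|\le D/T$.

Fix $j\in\{0,\dots,J\}$ and put $k=T/2^j$. Let $\vartheta_t$ be the argument of the level-$j$ call in progress at mistake $t$. These points take at most $k$ values. Substituting $\varphi(x_t)=\varphi(\theta_t)+r_t$ into (5) gives

$$h_t-e_t=\frac{\nabla F(\vartheta_t)}{Tb_t}-D\sum_iw_{t,i}\Phi_ia_i,\tag{12}$$

where

$$w_{t,i}:=\frac{\varphi_i(\theta_t)^2-\varphi_i(\vartheta_t)^2+2\varphi_i(\theta_t)r_{t,i}}{Tb_t\Phi_i}.$$

Both $\varphi_i(\theta_t)$ and $\varphi_i(\vartheta_t)$ are at most $\Phi_i$. Factoring the difference of squares and using (8) and (10), we obtain

$$\|w_t\|_2\le\frac{14\sqrt{2^j\delta}+2\sqrt{b_t}}{Tb_t}\le\frac{16\cdot2^{j/2}}{T\sqrt\delta}=\frac{16}{\sqrt{k\eta}}.$$

Fix a view $L$. Let $H$ be the matrix with columns $L(h_t-e_t)/\sqrt N$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values. The matrix $B$ with columns $\Phi_iLa_i$ has $\|B\|_F\le\|\Phi\|_2$.

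By (12), $H$ differs from a matrix of rank at most $k$ by $(D/\sqrt N)\,B\,[w_1,\dots,w_M]$. The nuclear norm of this difference bounds $\sum_{l>k}\sigma_l$, by the Eckart–Young–Mirsky theorem. The nuclear norm of a product is at most the product of the Frobenius norms. Using (11), $M/N\le11\kappa$ and (7), we get

$$\sum_{l>k}\sigma_l\le D\|\Phi\|_2\sqrt{\frac MN}\,\frac{16}{\sqrt{k\eta}}\le\frac{32\sqrt{11}\,T^{3/2}}{\sqrt k}\le\frac\alpha{\sqrt k},\qquad\alpha:=120\,T^{3/2}.\tag{13}$$

This holds for $k=1,2,4,\dots,T$.

For $k=1$ we have $\vartheta_t=\theta_0$. The first term of (12) can then be absorbed into the second. This increases $\|w_t\|_2$ by at most $\|\varphi(\theta_0)\|_2/(T\delta)\le2/\sqrt\eta$. Hence $\sigma_1\le36\sqrt{11}\,T^{3/2}\le\alpha$ as well.

**Step 4: the determinant is small.** We use $\log(1+2\sigma^2)\le\min\{3\sqrt\sigma,\,2\sigma\}$. By (13) and the Cauchy–Schwarz inequality, $\sum_{k<l\le2k}\sqrt{\sigma_l}\le\sqrt\alpha\,k^{1/4}$. Thus

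$$\log\det(I+2H^\top H)\le3\sqrt\alpha\Bigl(1+\sum_{i=0}^{J-1}2^{i/4}\Bigr)+\frac{2\alpha}{\sqrt T}\le18\sqrt\alpha\,T^{1/4}+240T\le440T.$$

Let $H'$ have columns $Le_t/\sqrt N$. By (7), $\|H'\|_F^2\le11\kappa D^2/T^2\le11T$. Since $(H+H')^\top(H+H')\preceq2H^\top H+2H'^\top H'$,

$$\log\det\bigl(I+(H+H')^\top(H+H')\bigr)\le\log\det(I+2H^\top H)+2\|H'\|_F^2\le462T\le N.$$

The view was arbitrary, so $\Gamma_N(h_1,\dots,h_M)\le N$. This is the required contradiction. ∎

## 5 Logistic Regression Separates with $\widetilde O((R/\mu)^{2/3})$ Gradients

**Theorem 5.1.** *Let Assumption 1.1 hold in the linear or the quadratic model, and put $D:=(R/\mu)\log(6n)$. A deterministic gradient method that knows $n$, $R$ and $\mu$ solves (1) after*

$$O\Bigl(\kappa^{4/3}\log(nD)\,\bigl(D\log(2\kappa D)\bigr)^{2/3}\Bigr)$$

*evaluations of the logistic loss (2) and its gradient.*

*Proof.* Rescale so that $R=1$, and let $F(x)=f(Dx)$. A maximum-margin point $u$ has $F(u)\le e^{-D\mu}=1/(6n)$.

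Start from any $\theta\in\mathcal X$, so that $F(\theta)\le D+\log2$. While $F(\theta)\ge(\log2)/n$, run a phase from $\theta$ with $\eta=F(\theta)/4$ and replace $\theta$ by its output. Lemma 4.2 gives $\|\varphi(\theta)\|_2^2\le4\eta$, and

$$F(u)\le\frac1{6n}\le\frac{\log2}{4n}\le\eta=F(\theta)-3\eta.$$

By Theorem 4.3, every phase succeeds and multiplies $F(\theta)$ by at most $3/4$. After $O(\log(nD))$ phases, $F(\theta)<(\log2)/n$, so $\theta$ solves (1). ∎

A positive lower bound on $\mu$ can be used in place of $\mu$. In the linear model, the count does not depend on $d$. If the method starts at zero and follows the remark in Section 3, every query lies in the span of the earlier gradients. It therefore belongs to the class studied by Zhang et al. (2025).

The next theorem does not assume separability, and $\mu$ may have either sign.

**Theorem 5.2.** *In either model, let $0<\varepsilon\le R$ and $D:=(8R/\varepsilon)\log(2n)$. A deterministic method that knows $n$, $R$ and $\varepsilon$ finds $\theta\in\mathcal X$ with $\min_i\langle a_i,\theta\rangle\ge\mu-\varepsilon$ after*

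$$O\Bigl(\kappa^{4/3}\bigl(D\log(2\kappa D)\bigr)^{2/3}\Bigr)$$

*evaluations of $\operatorname{lse}$ and its gradient.*

*Proof.* Let $R=1$, $\eta=\log(2n)$ and $\nu(\theta)=\min_i\langle a_i,\theta\rangle$. We maintain a point with $\nu(\theta)\ge\mu-\Delta$. Any point of $\mathcal X$ satisfies this with $\Delta=2$.

To halve $\Delta$, put $D'=8\eta/\Delta$ and $F(x)=\operatorname{lse}(D'x)$. Then

$$-D'\nu(x)\le F(x)\le-D'\nu(x)+\eta,\tag{14}$$

so $F(\theta)-\min_{\mathcal X}F\le9\eta$. Also $\|\varphi\|_2^2=1\le4\eta$. Run phases, each from the output of the previous one, until a phase fails. This takes at most ten phases.

By Theorem 4.3, the starting point $\theta$ of the failed phase has $F(\theta)-\min_{\mathcal X}F<3\eta$. By (14), $\mu-\nu(\theta)<4\eta/D'=\Delta/2$.

Repeat while $\Delta>\varepsilon$. The values of $D'$ double and stay below $D$, so the costs are bounded by a geometric series with the stated sum. ∎

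In the quadratic model, Theorem 5.2 is the semidefinite result in the abstract. One evaluation applies the map $\theta\mapsto(\langle a_i,\theta\rangle)_i$ once and its adjoint once, so the bound also holds for the stronger oracle of Section 1.2.

With diagonal matrices, the theorem finds an $\varepsilon$-optimal strategy in a zero-sum game, at the rate of Karmarkar et al. (2026) and from less information. The method never stores a vector of length $n$. It can thus be applied to exponentially many constraints whenever their partition function can be differentiated.

## 6 The Exponent $2/3$ Cannot Be Improved

The following bound is essentially known (Kornowski and Shamir 2025; Zhang et al. 2025). We include the chain argument for completeness.

**Theorem 6.1.** *Let $k\ge1$. For every deterministic gradient method, there is a dataset in the linear model with $n=k$, $d=2k$, norms at most $R$ and margin at least $R/\sqrt{2k^3}$ on which the method needs at least $k$ evaluations to solve (1). The same holds for $\operatorname{lse}$, and in the quadratic model with $d=2k+1$.*

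*Proof.* For orthonormal $u_1,\dots,u_k$ and $u_{k+1}:=0$, take $a_j=R(u_j-u_{j+1})/\sqrt2$. The vector $\sum_j(k+1-j)u_j$ has norm at most $k^{3/2}$ and inner product $R/\sqrt2$ with every $a_j$. This gives the margin.

Let $\theta_1,\dots,\theta_{k-1}$ be the queries and $\theta_k$ the output. Once $\theta_t$ is known, choose $u_t$ orthogonal to $\theta_1,\dots,\theta_t$ and $u_1,\dots,u_{t-1}$. Then $\langle a_j,\theta_t\rangle=0$ for all $j\ge t$. These samples have equal weights in the gradient, and their sum is $Ru_t/\sqrt2$.

Answer $t$ therefore depends only on $\theta_t$ and $u_1,\dots,u_t$, so the construction is consistent. The output has $\langle a_k,\theta_k\rangle=0$ and does not solve (1).

For the quadratic model, use the matrices $\begin{pmatrix}0&a_j\\a_j^\top&0\end{pmatrix}$. They have the same norms and margin. The loss depends only on the off-diagonal block of $\theta$, so a method for them yields a method for the vectors $a_j$. ∎

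## 7 Conclusion

**1.** With at least $(R/\mu)^{2/3}$ samples and enough dimensions, the gradient complexity of classification by logistic regression is $(R/\mu)^{2/3}$ up to logarithmic factors. This is the cube root of the perceptron bound.

**2.** Wide quadratic networks and semidefinite margin problems have the same exponent as linear classifiers.

**3.** Access to individual samples is not needed to reach this exponent. Values and gradients of one fixed loss are enough.

## 8 Future Work

**The infinite-step limit.** The batch perceptron of Tyurin (2025) sees only the sum of the misclassified samples. Inequality (6) fails for its loss, and we do not know the best exponent for that oracle when $n$ is polynomial in $R/\mu$.

**Running time and memory.** Our perceptron keeps every mistake of a phase. It is open whether a few vectors of memory suffice, and whether (4) can be replaced by an update as cheap as a matrix exponential.

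**Other nonlinear models.** Section 4 uses the model only through Theorem 3.1 and the bound $\|La_i\|_2\le1$. Any convex class with such a mistake bound inherits the rate. Narrow and deep networks will need other ideas.

## A Notation

| Symbol | Meaning |
|---|---|
| $O,\ \Omega$ | bounds up to absolute constants |
| $\widetilde O$ | also hides powers of $\log n$, $\log(R/\mu)$ or $\log(R/\varepsilon)$, and of $\log d$ in the quadratic model |
| $[n]$ | $\{1,\dots,n\}$ |
| $\Vert\cdot\Vert_2,\ \Vert\cdot\Vert_F$ | Euclidean and Frobenius norms |
| $A\preceq B$ | $B-A$ is positive semidefinite |

## B Proof of Theorem 3.1

We start with three properties of $\beta$. Part (c) adapts the geometric-mean argument for inscribed ellipsoids (Tarasov et al. 1988; Khachiyan 1990).

**Lemma B.1.** *Let $K=K_m$ and $S\succ0$.*

*(a) If $u\in E$ and positive multiples $h_t$ of $g_t$ satisfy $\langle h_t,z_t-u\rangle\ge1$ for all $t\le m$, then*

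$$\beta_K(u,S)\le\log\det\bigl(I_m+[\langle h_s,Sh_t\rangle]_{s,t\le m}\bigr).$$

*(b) If $0\prec S'\preceq S$, then $\beta_K(z,S')\le\beta_K(z,S)$ for every $z$.*

*(c) Let $z\in\operatorname{int}K$, $g\ne0$, $K'=K\cap\{x:\langle g,x-z\rangle\le0\}$ and $z'\in\operatorname{int}K'$. Put $\bar z=(z+z')/2$ and $\Delta=(z'-z)/2$. Then*

$$\beta_K(\bar z,S)\le\frac{\beta_K(z,S)+\beta_{K'}(z',S)}2+\langle\Delta,S^{-1}\Delta\rangle-\log\frac98.$$

*Proof.* (a) Take $C=(S^{-1}+\sum_th_th_t^\top)^{-1}$, viewing each $h_t$ as a vector in $E$. Then $\langle h_t,Ch_t\rangle\le1$, so $u+C^{1/2}\mathbb B\subset K$. Since $C\preceq S$,

$$\operatorname{Div}(C,S)\le\log\det\Bigl(I+S\sum_th_th_t^\top\Bigr).$$

Sylvester's determinant identity gives the claim.

(b) Let $P=S'^{-1}-S^{-1}\succeq0$. If $C$ is feasible, so is $C'=(C^{-1}+P)^{-1}\preceq C$. We have

$$\operatorname{Div}(C,S)=2\operatorname{KL}\bigl(\mathcal N(0,S^{-1})\,\|\,\mathcal N(0,C^{-1})\bigr).$$

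Adding independent $\mathcal N(0,P)$ noise to both laws cannot increase their divergence. Hence $\operatorname{Div}(C',S')\le\operatorname{Div}(C,S)$.

(c) Let $C$ be feasible for $(K,z)$ and $C'$ for $(K',z')$. Diagonalize them simultaneously as $C=GG^\top$ and $C'=G\Lambda^2G^\top$, where $\Lambda=\operatorname{diag}(\lambda_l)\succ0$. The set $K$ contains the convex hull of the ellipsoids $z+G\mathbb B$ and $z'+G\Lambda\mathbb B$.

It suffices to find $\bar C$ such that $\bar z+\bar C^{1/2}\mathbb B$ lies in this hull and

$$\bar C\preceq\frac{C+C'}2+\Delta\Delta^\top,\qquad\det\bar C\ge\frac98\sqrt{\det C\,\det C'}.\tag{15}$$

The claim then follows by inserting (15) into the definition of $\operatorname{Div}$ and taking infima over $C$ and $C'$.

*Case 1: some $\lambda_l\le1/2$.* Take $\bar C=G\bigl(\frac{I+\Lambda}2\bigr)^2G^\top$. Each point of the new ellipsoid is a midpoint of points of the two old ones, and $\bar C\preceq(C+C')/2$. Moreover,

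$$\frac{\det\bar C}{\sqrt{\det C\,\det C'}}=\prod_l\frac{(1+\lambda_l)^2}{4\lambda_l}\ge\frac98.$$

*Case 2: all $\lambda_l>1/2$.* Take $\bar C=G\Lambda G^\top+\Delta\Delta^\top$. For a direction $v$, put $r=\|G^\top v\|_2$, $r'=\|\Lambda G^\top v\|_2$ and $p=\langle\Delta,v\rangle$. The support function of the hull, measured from $\bar z$, is $s=\max\{r-p,\,r'+p\}\ge0$.

Since $s+p\ge r$ and $s-p\ge r'$, the Cauchy–Schwarz inequality gives

$$s^2\ge rr'+p^2\ge\langle v,\bar Cv\rangle.$$

So the new ellipsoid lies in the hull. The first part of (15) follows from $2\Lambda\preceq I+\Lambda^2$.

The point $z$ is not interior to $K'$, so it is not interior to the second ellipsoid. Hence $\langle2\Delta,C'^{-1}2\Delta\rangle\ge1$. Also $G\Lambda G^\top\preceq2C'$. Therefore

$$\frac{\det\bar C}{\sqrt{\det C\,\det C'}}=1+\langle\Delta,(G\Lambda G^\top)^{-1}\Delta\rangle\ge1+\frac18.\qquad∎$$

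In the quadratic model, the entropy $\psi$ has to pay for the term $\langle\Delta,S^{-1}\Delta\rangle$. The supremum in (4) selects a metric in which it can.

**Lemma B.2.** *In the quadratic model, let $K=K_m$ and $z,z'\in\mathcal X\cap\operatorname{int}K$, with $\bar z$ and $\Delta$ as above. The supremum in (4) at $\bar z$ is attained, and every maximizer $W$ satisfies*

$$\langle\Delta,S_W^{-1}\Delta\rangle\le2\rho\Bigl(\frac{\psi(z)+\psi(z')}2-\psi(\bar z)\Bigr).$$

*Proof.* The map $W\mapsto\beta_K(\bar z,S_W/N)$ is an infimum of continuous functions, so it is upper semicontinuous. Since $\bar z$ is interior, Lemma B.1(a) applies to it with suitable multiples of the $g_t$. The map therefore grows at most logarithmically in $\operatorname{tr}W$. So the expression in braces in (4) tends to $-\infty$ as $\operatorname{tr}W\to\infty$, and a maximizer $W$ exists.

We first show that $\bar z\preceq\rho W$. Let $v\in\mathbb R^d$ be a unit vector and $s>0$. By Lemma B.1(b), replacing $W$ by $W+svv^\top$ does not decrease $\beta_K$. Maximality then forces

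$$\langle\bar z,\log(W+svv^\top)-\log W\rangle\le s.$$

The derivative of the logarithm at $W$ in direction $P$ is $\int_0^\infty(W+tI)^{-1}P(W+tI)^{-1}dt$. Dividing by $s$ and letting $s\to0$ gives

$$\int_0^\infty q(t)^2\,dt\le1,\qquad q(t):=\|\bar z^{1/2}(W+tI)^{-1}v\|_2.$$

Also $q(t)\le\min\{d,1/t\}$, because $\bar z\preceq I$ and $W\succeq I/d$.

Now use $W^{-1/2}=\frac1\pi\int_0^\infty(W+tI)^{-1}t^{-1/2}dt$. Split the integral at $d^{-2}$ and $1$, and apply the Cauchy–Schwarz inequality to the middle part:

$$\|\bar z^{1/2}W^{-1/2}v\|_2\le\frac1\pi\int_0^\infty\frac{q(t)}{\sqrt t}\,dt\le\frac{2+\sqrt{2\log d}+2}\pi\le\sqrt\rho.$$

Thus $\bar z\preceq\rho W$.

Next, fix $h\in E$ with eigenvalues $\lambda_l$. Let $p,p',\bar p$ be the diagonals of $z,z',\bar z$ in an eigenbasis of $h$. Put $\xi_l=(p'_l-p_l)/(2\bar p_l)\in[-1,1]$, with $\xi_l=0$ if $\bar p_l=0$. Then

$$\langle h,\Delta\rangle^2=\Bigl(\sum_l\bar p_l\lambda_l\xi_l\Bigr)^2\le\operatorname{tr}(h\bar zh)\sum_l\bar p_l\xi_l^2\le\rho\,\langle h,S_Wh\rangle\sum_l\bar p_l\xi_l^2.$$

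We have $\xi^2\le(1+\xi)\log(1+\xi)+(1-\xi)\log(1-\xi)$ on $[-1,1]$. Also, the relative entropy $\operatorname{tr}\,z(\log z-\log\bar z)$ of two density matrices does not increase when both are replaced by their diagonals (Lindblad 1975). Hence

$$\sum_l\bar p_l\xi_l^2\le\operatorname{KL}(p\|\bar p)+\operatorname{KL}(p'\|\bar p)\le\psi(z)+\psi(z')-2\psi(\bar z).$$

The lemma follows because $\langle\Delta,S_W^{-1}\Delta\rangle=\sup_{h\ne0}\langle h,\Delta\rangle^2/\langle h,S_Wh\rangle$. ∎

**Proof of Theorem 3.1.** Let $V_t=\inf_{\mathcal X}\Psi_{K_t}$. We show that each mistake raises this value by at least $1/5$.

Fix $t\le m$. Put $K=K_{t-1}$, $K'=K_t$ and $z=z_t$, and take any $z'\in\mathcal X\cap\operatorname{int}K'$. We claim that

$$\Psi_K(\bar z)\le\frac{\Psi_K(z)+\Psi_{K'}(z')}2-\log\frac98.\tag{16}$$

In the linear model, this follows from Lemma B.1(c) and the identity $\|\bar z\|^2+\|\Delta\|^2=(\|z\|^2+\|z'\|^2)/2$.

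In the quadratic model, take the maximizer $W$ at $\bar z$ and apply Lemma B.1(c) with $S=S_W/N$. By Lemma B.2,

$$2\rho N\psi(\bar z)+N\langle\Delta,S_W^{-1}\Delta\rangle\le2\rho N\,\frac{\psi(z)+\psi(z')}2.$$

The term $\langle z,\log W\rangle-\operatorname{tr}W$ is affine in $z$, and the same $W$ is admissible in the suprema at $z$ and $z'$. This proves (16).

Now $\Psi_K(\bar z)\ge V_{t-1}$ and $\Psi_K(z)\le V_{t-1}+\frac1{30}$. Taking the infimum over $z'$ in (16) gives

$$V_t\ge V_{t-1}+2\log\frac98-\frac1{30}\ge V_{t-1}+\frac15.$$

The point $u$ is interior to $K_m$, so $V_m\le\Psi_{K_m}(u)<\infty$ and $z_{m+1}$ exists. It remains to show that $V_m-V_0\le2\kappa N$ when $\Gamma_N(h_1,\dots,h_m)\le N$.

*Linear model.* Here $V_0=0$. Lemma B.1(a) gives $V_m\le N\|u\|^2+\Gamma_N\le2N=2\kappa N$.

*Quadratic model.* Choosing $W=I/d$ in (4) and using $\psi\ge-\log d$ gives

$$V_0\ge-2N\bigl((\rho+1)\log d+1\bigr)\ge-2\kappa N.$$

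For the upper bound, take any $W\succeq I/d$ and let $s=\operatorname{tr}W\ge1$. The matrix $W/s$ defines a view. Lemma B.1(a) and the inequality $\log(1+sx)\le s\log(1+x)$ for $x\ge0$ give

$$\beta_{K_m}(u,S_W/N)\le s\,\Gamma_N\le sN.$$

Also $\langle u,\log W\rangle\le\log s\le s/2$. So the expression in braces in (4) is at most $sN+2N(s/2-s)=0$. Since $\psi(u)\le0$, we get $V_m\le0$.

In both models, $m/5\le V_m-V_0\le2\kappa N$, so $m\le10\kappa N$. ∎
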